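# CONDITION MEASURES AND POLYNOMIAL TIME FOR LINEAR PROGRAMS WITH PARTLY EXACT DATA

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

**1.1** Renegar [13] proposed two standards for an algorithm that works from approximate data. It should run in polynomial time, and it should need at most $E$ times as many correct digits as are necessary to determine the answer. He made a small exponent $E$ a principal goal and stressed that algorithms do not transfer from one form of constraints to another. He also suggested that in a broader theory $E$ might have to grow with the dimensions.

His model treats all coefficients as equally uncertain. In practice most coefficients are exactly zero, others are exactly $\pm1$, and the rest are known to differing accuracies. In this paper each coefficient has its own error weight, which may be zero, and the errors in different coefficients are unrelated. The theory then splits in two.

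For deciding feasibility and boundedness, approximating a feasible point, and approximating the optimal value, we attain $E=1$ for every form of constraints and all weights. The reason is that one explicit linear program can stand in for all systems compatible with the data, at the cost of a factor in the error that is linear in the dimensions. This remains true when the data are revealed in stages.

For approximating an optimal solution, we show that Renegar's suggestion comes true within linear programming itself, assuming $\mathrm P\ne\mathrm{NP}$. Consider problems in his form, with an arbitrary pattern of known zeros in the constraint matrix, and let $N$ be the larger dimension. The best exponent is then $(1+o(1))N$. No polynomial exponent is attainable if zeros of the right-hand side or of the objective may also be known, or if errors are relative.

**1.2** We consider systems
$$Ax=b,\qquad x\in X:=\{x;\ Gx\le h\},\tag{1.1}$$
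and linear programs that maximize $c^Tx$ over them. The matrix $A$ is $m\times n$, with $m,n\ge1$, and $N:=\max\{m,n\}$. The entries of $G$ and $h$ are exact and rational. The real data vector is $d=(A,b)$ or $d=(A,b,c)$, and $k(d)$ is the optimal value.

A rational vector $\omega\ge0$ assigns a weight to each entry of $d$. With absolute values and inequalities read entrywise, put
$$\|\Delta d\|_\omega:=\inf\{\delta\ge0;\ |\Delta d|\le\delta\omega\}.$$
Renegar's model is $\omega\equiv1$. An uncertain inequality becomes an equation through a slack variable whose column has weight zero, so (1.1) covers every form of constraints.

An algorithm receives $G,h,\omega$, rational data $\bar d$, and a rational $\bar\delta$ with $\|d-\bar d\|_\omega<\bar\delta$. It either makes a statement or defers. It is *correct* if its statement is always true of every $d'$ with $\|d'-\bar d\|_\omega<\bar\delta$. Time is measured against the bit-length of the input.

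For a statement $S$, define
$$s(d,S):=\sup\{\delta;\ \|d'-d\|_\omega<\delta\Rightarrow S\text{ is true of }d'\}.$$
The condition measure is a normalized reciprocal of this radius. We begin with three tasks, each with its own radius $s$.

**I. Status.** State that the system is consistent or inconsistent, or that the linear program is infeasible, is unbounded, or has an optimal solution. Here $s=s(d,S)$ for the true statement $S$.

**II. Approximate solution.** Compute $\bar x$ and $\bar\epsilon$, and state that there is a solution within $\bar\epsilon$ of $\bar x$. Success at accuracy $\epsilon$ means $\bar\epsilon\le\epsilon$. Here $s$ is the supremum over $\tilde x$ of $s(d,S)$, where $S$ says that there is a solution within $\epsilon$ of $\tilde x$. Distances are in the $\ell_\infty$-norm, from which slack variables may be omitted.

**III. Optimal value.** Do the same for the number $k(d)$.

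No correct algorithm can succeed on input $\bar d=d$ when $\bar\delta>s$. Theorem 3.1 gives correct polynomial-time algorithms that succeed in all three tasks whenever
$$\bar\delta\le\frac{s}{4N+5}.\tag{1.2}$$
Thus they need only $O(\log N)$ bits beyond the minimum. Section 5 shows that for Task I the denominator cannot be lowered to $N^{1-\eta}$, for any fixed $\eta>0$, unless $\mathrm P=\mathrm{NP}$.

For unit weights, Renegar obtained $E=1$ when the constraints are $Ax\le b,\ x\ge0$, where two extreme instances control all the others. Vera [15] treated other forms, with $E=3$ for deciding $Ax\le b$.

For structured errors, Peña [10] and Lewis [9] characterized the distance to ill-posedness. Computing it is NP-hard already for square matrices [11]. In that case Rump [14] estimated it within a factor $O(n)$, and Zhang [16] sharpened the estimate using Ball's plank theorem [2]. Ball's theorem is our main tool too, and its connection with weighted distances is due to Zhang.

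**1.3** The algorithms come from a more general result. Suppose the rows of (1.1) are revealed in stages, and each variable must be chosen before the rows of later stages are seen. Let $F(\delta)$ be the set of initial decisions that can be completed against all errors of size at most $\delta$, by arbitrary nonlinear strategies. Theorem 2.3 gives a polyhedron $Q(\delta)$, with an explicit description of polynomial size, such that
$$F(4m\delta)\subseteq Q(\delta)\subseteq F(\delta).\tag{1.3}$$
The factor depends on the stages only through the total number $m$ of uncertain rows. Any entry of $A$ may be uncertain, and there are no assumptions on signs or rank.

Such problems belong to adjustable robust optimization [3]. The approximation guarantees that we know, such as [1] and [5], concern two stages and assume sign conditions on the data. Measuring the loss by the size of the uncertainty follows Ben-Tal and Nemirovski [4].

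The second inclusion in (1.3) treats errors in the matrix as additive disturbances whose bounds are variables. This is a small-gain argument of a kind familiar in robust control; see [6]. The contribution here is the first inclusion.

**1.4** Finally we turn to optimal solutions, in Renegar's form
$$\max\ c^Tx\quad\text{s.t.}\quad Ax\le b,\ x\ge0.\tag{1.4}$$
The algorithm states that there is an optimal solution within $\bar\epsilon$ of $\bar x$. Define $s(d,\epsilon)$ as in Task II, with "optimal solution" in place of "solution".

In the *known zeros* model, $\omega$ is a 0–1 vector and $d$ vanishes wherever $\omega$ does. Put
$$C(d,\epsilon):=\max\{1,\ \|d\|_\infty/s(d,\epsilon)\}.$$
An algorithm has *exponent* $E(N)$ if there is a polynomial $p\ge1$ such that, for all instances, all inputs and all $\epsilon\ge0$,
$$\frac{\bar\delta}{\|d\|_\infty}\le\big(p(N)\,C(d,\epsilon)\big)^{-E(N)}\ \Rightarrow\ [\text{the algorithm replies with }\bar\epsilon\le\epsilon].\tag{1.5}$$
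It has *weak exponent* $E(N)$ if this holds with $\bar\epsilon\le p(N)\epsilon$ on the right. Polynomial weak exponents include all the relaxations of data efficiency contemplated in [13]. In the *relative error* model, which describes floating-point data, $\omega=|\bar d|$ and the normalizing factor $\|d\|_\infty$ is replaced by 1.

Section 4 proves the following about correct polynomial-time algorithms. The negative assertions assume $\mathrm P\ne\mathrm{NP}$ and apply even to weak exponents.

| Error model | Exponent |
|---|---|
| Known zeros in $A$ only | $N+4$ is attained; $N-N^\eta$ is not, for any fixed $0<\eta<1$ |
| Known zeros in $A$ and $b$ | No polynomial is attained |
| Known zeros in $A$ and $c$ | No polynomial is attained |
| Relative errors | No polynomial is attained |

With no known zeros, Renegar attained exponent 6. Filipowski [7] introduced known zeros of $A$ into the theory and gave an algorithm that exploits them with little excess precision. Our claim in the first line of the table is the value of the best exponent. We do not treat known zeros that lie only in $b$ and $c$.

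Exact questions about optimal solutions of interval linear programs were known to be NP-hard [12]. Such hardness does not by itself exclude data efficient algorithms, as Task I shows.

## 2. One Exact System in Place of All Nearby Systems

Fix a system (1.1), with weights $W$ for $A$ and $w$ for $b$. In this section all data may be real. Row $i$ has a stage $r(i)\in\{1,\dots,T\}$, and variable $j$ has a stage $v(j)\in\{0,\dots,T\}$. We assume that $A_{ij}=W_{ij}=0$ whenever $v(j)>r(i)$.

The *game at level $\delta$* is played as follows. A solver chooses the variables of stage 0. Then, for $t=1,\dots,T$, an adversary reveals the stage-$t$ rows of $(A',b')$, subject to
$$|A'-A|\le\delta W,\qquad|b'-b|\le\delta w,$$
and the solver chooses the variables of stage $t$. The solver wins if in the end $A'x=b'$ and $x\in X$. Let $F(\delta)$ be the set of stage-0 choices from which the solver can force a win.

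Let $e_i$ be the $i$th unit vector, and let $L(\delta)$ be the following system in the unknowns $x^0,x^1,\dots,x^m,u\in\mathbb R^n$:
$$Ax^0=b,\qquad Ax^i=\delta\,(Wu+w)_i\,e_i\quad(1\le i\le m),\tag{2.1}$$
$$Gx^0+\sum_{i=1}^m|Gx^i|\le h,\qquad\sum_{i=0}^m|x^i|\le u,\tag{2.2}$$
$$x^i_j=0\quad\text{if }i\ge1\text{ and }v(j)<r(i).\tag{2.3}$$
After we introduce variables that bound the absolute values, this is a linear system of polynomial size. Let $Q(\delta)$ consist of the stage-0 parts of $x^0$, over all its solutions.

**Proposition 2.1.** *Each solution of $L(\delta)$ gives the solver a winning strategy at level $\delta$ that opens with the stage-0 part of $x^0$. Each later move is found by solving a system of linear inequalities.*

**Proposition 2.2.** *If $L(\delta)$ has no solution, then the adversary can force a win at level $4m\delta$.*

We first draw the conclusion.

**Theorem 2.3.** *For every $\delta>0$, we have $F(4m\delta)\subseteq Q(\delta)\subseteq F(\delta)$.*

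*Proof.* The second inclusion is Proposition 2.1. For the first, take a point of $F(4m\delta)$ and add to $X$ the inequalities that fix the stage-0 variables at that point. The solver still wins at level $4m\delta$. By Proposition 2.2, the enlarged system $L(\delta)$ has a solution. The stage-0 part of its $x^0$ is the given point. □

**Remarks.** A worst-case cost can be written as a stage-0 variable, using one more row if the objective is uncertain. Minimizing that variable over $Q(\delta)$ gives a strategy for level $\delta$ whose cost is no worse than that of any strategy for level $4m\delta$.

If $T=1$, all variables have stage 1, $A$ is square and nonsingular, $X=\mathbb R^n$ and $w>0$, then $L(\delta)$ is solvable exactly when $\delta|A^{-1}|W$ has spectral radius below 1. Up to the constant, this special case of the theorem is the estimate of [14] and [16].

*Proof of Proposition 2.1.* Put $\sigma:=\delta(Wu+w)$. For $\xi\in[-1,1]^m$, put $x(\xi):=x^0+\sum_i\xi_ix^i$. By (2.1) and (2.2),
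$$x(\xi)\in X,\qquad|x(\xi)|\le u,\qquad(Ax(\xi)-b)_i=\sigma_i\xi_i .$$
By (2.3), the variables of stage $t$ depend only on those $\xi_i$ with $r(i)\le t$. Row $i$ of $A'x(\xi)=b'$ reads
$$\sigma_i\xi_i=(b'-b)_i-\big((A'-A)x(\xi)\big)_i.\tag{2.4}$$
The right side has absolute value at most $\sigma_i$, and it depends only on coordinates of $\xi$ of stage at most $r(i)$.

Suppose $\xi$ has been chosen for the stages before $t$. If $r(i)=t$ and $\sigma_i=0$, then (2.4) holds automatically and we set $\xi_i=0$. Dividing the other right sides of stage $t$ by $\sigma_i$ gives a continuous map of a cube into itself. By Brouwer's theorem, the linear equations (2.4) of stage $t$ have a solution in that cube. The solver finds one and plays the stage-$t$ part of $x(\xi)$. □

The other proposition uses the following form of the plank theorem.

**Lemma 2.4** (Ball [2]). *Let $\phi_1,\dots,\phi_q$ be linear functionals on a finite-dimensional real normed space, let $a_1,\dots,a_q$ be real, and let $R>0$. There is a vector $\nu$ with $\|\nu\|\le R$ and $|\phi_i(\nu)-a_i|\ge R\|\phi_i\|/q$ for all $i$.*

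*Proof of Proposition 2.2.* Write (2.2) in the form
$$Gx^0+\sum_{i\ge1}p^i\le h,\qquad\pm Gx^i\le p^i,\qquad\sum_{i\ge0}q^i\le u,\qquad\pm x^i\le q^i,$$
and apply Farkas' lemma. Let $y^i$ be the multipliers of (2.1), and let $\pi^0$ and $z$ be those of the two sums. Let $\pi^i$ and $g^i$ be the differences of the multipliers of the paired inequalities. Eliminating $p^i$ and $q^i$ gives
$$|\pi^i|\le\pi^0,\qquad|g^i|\le z\qquad(0\le i\le m).$$
Eliminating $x^i$ gives
$$(G^T\pi^i+g^i-A^Ty^i)_j=0\quad\text{if }i=0\text{ or }v(j)\ge r(i).\tag{2.5}$$
Put $\tau_i:=|y^i_i|$ for $1\le i\le m$. The coefficient of $u$ and the constant term give
$$z\le\delta W^T\tau,\qquad b^Ty^0-h^T\pi^0+\delta w^T\tau>0.\tag{2.6}$$

For $i\ge1$ we may set $g^i_j=0$ when $v(j)<r(i)$, and $y^i_l=0$ when $r(l)<r(i)$. These entries play no part in (2.5) or (2.6). Define
$$\psi_i(x):=b^Ty^i-h^T\pi^i+(G^T\pi^i+g^i-A^Ty^i)^Tx .$$
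By (2.5), $\psi_0$ is constant, and for $i\ge1$ the function $\psi_i$ depends only on variables of stages before $r(i)$.

The adversary sets $\mu_0=1$ and will choose $\mu_i$ at stage $r(i)$, keeping $\sum_{i\ge1}|\mu_i|\le1$. Write
$$y:=\sum_{i\ge0}\mu_iy^i,\qquad g:=\sum_{i\ge0}\mu_ig^i,\qquad\pi:=\sum_{i\ge0}\mu_i\pi^i .$$
Then $\pi\ge0$ and $|g|\le2\delta W^T\tau$. Moreover, $y_l$ is determined at stage $r(l)$ and $g_j$ at stage $v(j)$.

Consider a stage $t$ with $m_t\ge1$ rows. For each of its rows $l$, let $a_l$ be the contribution to $y_l$ of $\mu_0$ and of the earlier stages, and let
$$\phi_l(\nu):=\sum_{r(i)=t}\nu_i\,y^i_l .$$
With the $\ell_1$-norm on $\nu$, we have $\|\phi_l\|\ge\tau_l$. Apply Lemma 2.4 with $R=m_t/m$ to the $2m_t$ pairs $(\phi_l,a_l)$ and $(\phi_l,-a_l)$. This gives $\|\nu\|_1\le m_t/m$ and
$$|a_l\pm\phi_l(\nu)|\ge\frac{\tau_l}{2m}\quad\text{for both signs and all rows }l\text{ of stage }t.$$
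The adversary takes the $\mu_i$ of this stage from $\nu$ or from $-\nu$, choosing the sign so that
$$\sum_{r(i)=t}\mu_i\psi_i(x)\ge0.\tag{2.7}$$
The solver has already chosen every variable that occurs in (2.7). With either sign, $|y_l|\ge\tau_l/(2m)$.

Put $\lambda_l:=\tau_l/y_l$ and $\theta_j:=g_j/(W^T\tau)_j$, reading $0/0$ as $0$. Then $|\lambda_l|\le2m$ and $|\theta_j|\le2\delta$. For the rows $l$ of stage $t$, the adversary reveals
$$A'_{lj}:=A_{lj}-\lambda_lW_{lj}\theta_j,\qquad b'_l:=b_l+\delta\lambda_lw_l .$$
This move is legal at level $4m\delta$. It uses $\theta_j$ only when $v(j)\le t$, and these numbers are already determined.

At the end of the game, $(A')^Ty=A^Ty-g$ and $(b')^Ty=b^Ty+\delta w^T\tau$. If the solver had won, then
$$0\ge\pi^T(Gx-h)-y^T(A'x-b')=\sum_{i\ge0}\mu_i\psi_i(x)+\delta w^T\tau\ge\psi_0+\delta w^T\tau>0,$$
by (2.7) and (2.6). This is a contradiction. □

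## 3. Status, Solutions and Values

**Theorem 3.1.** *For each of Tasks I–III there is a correct polynomial-time algorithm, accepting arbitrary rational $G$, $h$ and $\omega\ge0$, that succeeds whenever $\bar\delta\le s/(4N+5)$.*

*Proof.* By Farkas' lemma and duality, each statement on the left below holds exactly when the system on the right is consistent. The last two lines are needed only when $k(d)$ is finite; for any $d$, consistency of the system implies the statement.

| Statement | System |
|---|---|
| Feasible | $Ax=b,\ x\in X$ |
| Infeasible | $A^Ty-G^T\pi=0,\ b^Ty-h^T\pi=1,\ \pi\ge0$ |
| Dual feasible | $A^Ty+G^T\pi=c,\ \pi\ge0$ |
| Dual infeasible | $Az=0,\ c^Tz=1,\ Gz\le0$ |
| Solution within $\bar\epsilon$ of $\bar x$ | $Ax=b,\ x\in X,\ \Vert x-\bar x\Vert_\infty\le\bar\epsilon$ |
| $k(d)\ge\zeta$ | $Ax=b,\ c^Tx-\sigma=\zeta,\ x\in X,\ \sigma\ge0$ |
| $k(d)\le\zeta$ | $A^Ty+G^T\pi=c,\ b^Ty+h^T\pi+\sigma=\zeta,\ \pi\ge0,\ \sigma\ge0$ |

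Each system has the form (1.1), with at most $N+1$ equations. Each entry of $d$ occurs in it at most once. Give those entries their weights, and give all other coefficients weight zero. Take $T=1$, put $\bar x,\bar\epsilon,\zeta$ at stage 0, and put all other variables at stage 1. Form $L(\bar\delta)$ from the data $\bar d$.

For Task I, test the first four systems $L(\bar\delta)$ for solvability and report what follows. For Task II, minimize $\bar\epsilon$ over $Q(\bar\delta)$. For Task III, maximize the lower bound $\zeta$ and minimize the upper bound $\zeta$, and report the midpoint and half-length of the resulting interval. Defer if a system that is needed has no solution.

Each algorithm solves at most four linear programs of polynomial size. It is correct by Proposition 2.1.

Suppose $(4N+5)\bar\delta\le s$. Every $d'$ with $\|d'-\bar d\|_\omega\le4(N+1)\bar\delta$ satisfies
$$\|d'-d\|_\omega\le4(N+1)\bar\delta+\|d-\bar d\|_\omega<s,$$
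and the middle quantity does not depend on $d'$. Hence one statement of the required accuracy is true of all these $d'$. The corresponding stage-0 choices lie in $F(4(N+1)\bar\delta)$, and so in $Q(\bar\delta)$ by Theorem 2.3. The algorithm therefore does at least as well. □

To find a point near solutions whose objective value meets a given target, add the target to the system as an uncertain inequality and apply Task II.

## 4. Optimal Solutions

**4.1** All linear programs in this section have the form (1.4). The two theorems are as follows.

**Theorem 4.1.** *Suppose known zeros occur only in $A$.*

(a) *There is a correct polynomial-time algorithm with exponent $N+4$ and $p(N)=64N$.*

(b) *If for some fixed $0<\eta<1$ a correct polynomial-time algorithm has weak exponent $N-N^\eta$, then $\mathrm P=\mathrm{NP}$.*

**Theorem 4.2.** *Unless $\mathrm P=\mathrm{NP}$, no correct polynomial-time algorithm has a polynomial weak exponent in any of these models:*

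(a) *known zeros in $A$ and $b$;*

(b) *relative errors;*

(c) *known zeros in $A$ and $c$.*

In the instances used for the lower bounds, every zero is known.

The algorithm for Theorem 4.1(a) is Renegar's, with the zeros left undisturbed. Let $J$ be the 0–1 matrix of weights of $A$, let $e$ be the vector of ones, and put
$$d_1:=(\bar A+\bar\delta J,\ \bar b-\bar\delta e,\ \bar c-\bar\delta e),\qquad d_2:=(\bar A-\bar\delta J,\ \bar b+\bar\delta e,\ \bar c+\bar\delta e).$$
Write $d_i=(A_i,b_i,c_i)$.

(1) If $d_1$ is infeasible or $d_2$ is dual infeasible, defer.

(2) Otherwise report the $\ell_\infty$-radius $\bar\epsilon$ and a center $\bar x$ of
$$P:=\{x\ge0;\ A_2x\le b_2,\ c_2^Tx\ge k(d_1)\}.$$

Step (2) takes $2n+1$ linear programs, and it reports $\bar\epsilon=\infty$ if $P$ is unbounded.

For every $d'$ compatible with the input, the feasible region of $d'$ contains that of $d_1$ and lies in that of $d_2$. The dual feasible region of $d'$ contains that of $d_2$. So when step (2) is reached, $d'$ has optimal solutions and they lie in $P$. The algorithm is therefore correct.

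**4.2** We now prove Theorem 4.1(a). Known zeros allow well-conditioned instances to have very large solutions, and the next lemma bounds their size.

**Lemma 4.3.** *Let $0<\tau\le1$ and $R:=2(N+1)/\tau$. Suppose $B$ vanishes wherever $J$ does, and the entries of $B+\tau J$ and $b$ are at most 2 in absolute value. If $(B+\tau J)x\le b,\ x\ge0$ is consistent, then $B\hat x\le b,\ \hat x\ge0$ has a solution with $\|\hat x\|_\infty\le R^n$.*

*Proof.* Take a solution $x$. Let $1=\xi_0<\xi_1<\cdots$ consist of 1 and the distinct coordinates of $x$ that exceed 1. Define $\phi(t):=t$ for $t\le1$, and
$$\phi(\xi_l):=\phi(\xi_{l-1})\min\{R,\ \xi_l/\xi_{l-1}\}.$$
Put $\hat x_j:=\phi(x_j)$. Then $\|\hat x\|_\infty\le R^n$.

Fix a row $i$, and let $M$ be the largest of 1 and the numbers $x_j$ with $J_{ij}=1$. If $M=1$, then $\hat x$ agrees with $x$ on this row and satisfies it.

Otherwise put $\lambda:=\phi(M)/M$, and let $t$ be 1 or one of those $x_j$. We have $\phi(t)\ge\lambda t$. If the inequality is strict, some ratio between $\max\{t,1\}$ and $M$ was cut down to $R$, so $\phi(t)\le\phi(M)/R$. In all cases $|\phi(t)-\lambda t|\le\phi(M)/R$. Hence
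$$\big((B+\tau J)\hat x-b\big)_i\le\lambda\big((B+\tau J)x-b\big)_i+\frac{2(n+1)\phi(M)}R\le\tau\phi(M)\le\tau(J\hat x)_i.\quad\square$$

The remaining proof uses Renegar's devices of rescaling $b$ and tilting $c$ [13, Lemmas 4.4, 4.7 and 4.9].

*Proof of Theorem 4.1(a).* By scaling, assume $\|d\|_\infty=1$. We may assume $s(d,\epsilon)>0$. There are infeasible instances arbitrarily near 0, so $s(d,\epsilon)\le1$. Put
$$\tau:=s(d,\epsilon)/8,\qquad R:=2(N+1)/\tau\le32N\,C(d,\epsilon).$$
The hypothesis of (1.5) gives $\bar\delta\le R^{-(N+4)}/3$. In particular $d_1$ and $d_2$ are within $\tau$ of $d$.

Choose $\tilde x$ so that every instance within $4\tau$ of $d$ has an optimal solution within $\epsilon$ of $\tilde x$. All instances used below lie in this ball, and their entries are at most 2 in absolute value. In particular, the algorithm reaches step (2).

*The primal solutions.* Apply Lemma 4.3 to the primal and dual constraints. It gives a feasible point $\hat x$ of $d_2$ and a vector $\hat y\ge0$ with $A_2^T\hat y\ge c_2+\tau e$, both of $\ell_\infty$-norm at most $R^N$. Every optimal solution $x$ of $d_2$ satisfies
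$$\tau\|x\|_1\le\hat y^TA_2x-c_2^Tx\le b_2^T\hat y-c_2^T\hat x\le4NR^N.$$
Thus $\|x\|_1+1\le3R^{N+1}$.

*The accuracy.* If $0$ is the only optimal solution of $d_2$ and $k(d_1)=0$, then $P=\{0\}$ and we are done. Otherwise $d_1$ or $d_2$ has a nonzero optimal vertex $x'$. Let $A'$ be its matrix, and change its objective slightly so that $x'$ is the unique optimal solution.

Put $\lambda:=\tau/(2N)$, and add $\lambda A'x'/\|x'\|_\infty$ to the right-hand side. This change has size at most $\tau$. The point $(1+\lambda/\|x'\|_\infty)x'$ has the same slacks and support that $x'$ had, so it is the unique optimal solution of the new instance. Therefore $2\epsilon\ge\lambda$, which gives $1\le2R\epsilon$.

*The dual solutions.* Let $y$ be dual optimal for $d_1$. Replacing $b_1$ by $b_1-\tau e$ lowers the optimal value by at least $\tau\|y\|_1$. The two instances have optimal solutions within $2\epsilon$ of each other, so the decrease is at most $4N\epsilon$. Hence $\|y\|_1\le2R\epsilon$, and $\|y\|_1+1\le4R\epsilon$.

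*The gap.* We have $c_1\le A_1^Ty$ and $A_2x\le b_2$, and the entries of $d_1$ and $d_2$ differ by at most $2\bar\delta$. So
$$\Gamma:=k(d_2)-k(d_1)\le2\bar\delta\,(\|x\|_1+1)(\|y\|_1+1)\le24\,\bar\delta R^{N+2}\epsilon\le\frac{\epsilon\tau^2}2,$$
where the last step uses $\tau\ge4/R$.

*The radius.* Take $x^+,x^-\in P$ and a coordinate $j$. The two instances $(A_2,(1+\tau)b_2,c_2\pm\tau e_j)$ have optimal solutions within $\epsilon$ of $\tilde x$. These have the form $(1+\tau)v^\pm$, where $v^\pm$ is optimal for $(A_2,b_2,c_2\pm\tau e_j)$.

Comparing the objective values of $v^\pm$ and $x^\pm$ gives
$$v_j^+\ge x_j^+-\Gamma/\tau,\qquad v_j^-\le x_j^-+\Gamma/\tau .$$
Thus $2\epsilon\ge(1+\tau)(x_j^+-x_j^--2\Gamma/\tau)$. It follows that
$$\bar\epsilon\le\frac\epsilon{1+\tau}+\frac\Gamma\tau\le\epsilon\Big(1-\frac\tau2\Big)+\frac{\epsilon\tau}2=\epsilon.\quad\square$$

**4.3** The lower bounds start from an NP-complete question [8]: does a graph $(V,\mathcal E)$ have an independent set of size $r$, where $1\le r\le|V|$? Put $q:=|V|+|\mathcal E|$. We may assume $q$ exceeds any fixed constant. For $u\ge0$, define
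$$\Phi(u):=\sum_{v}u_v-\sum_{vv'\in\mathcal E}\min\{u_v,u_{v'}\}.$$
If there is no independent set of size $r$, then
$$\Phi(u)\le(r-1)\|u\|_\infty.\tag{4.1}$$
Indeed, each vertex set contains an independent set whose size is at least its number of vertices minus its number of edges. Integrating this over the level sets of $u$ gives (4.1).

Let $\ell\ge q^2$, $K:=2^\ell$ and $\beta\in\{0,1\}$. The instance $d$ has nonnegative variables $z_1,\dots,z_\ell,u_v,a_v,f_{vv'},t$. It maximizes
$$\sum_iz_i+\sum_v(u_v+a_v)+\sum_{vv'\in\mathcal E}f_{vv'}-t/K$$
subject to
$$z_1\le1,\qquad z_{i+1}/K-z_i\le1\quad(1\le i<\ell),\tag{4.2}$$
$$u_v-z_\ell\le1,\qquad u_v-a_v\le\beta,\qquad a_v-u_v\le\beta,\tag{4.3}$$
$$f_{vv'}-u_v\le1,\qquad f_{vv'}-u_{v'}\le1,\tag{4.4}$$
$$\sum_vu_v-\sum_{vv'\in\mathcal E}f_{vv'}-(r-\tfrac12)z_\ell-t/K\le1.\tag{4.5}$$
Here $\ell\le N\le\ell+4q$. The nonzero entries of $d$ have absolute values between $1/K$ and $q$, and $\|d\|_\infty\ge1$. Let $H$ be the largest value of $z_\ell$ allowed by (4.2). Then $H\ge K^{\ell-1}\ge8q$.

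The chain (4.2) makes $z_\ell$ large. A tiny error in (4.3) can then switch $u_v$ off, and $t$ records whether the vertices left on form a large independent set.

**Lemma 4.4.** *Suppose there is no independent set of size $r$, and put $\theta:=1/(100\ell q)$. Every $d'$ with $|d'-d|\le\theta|d|$ has optimal solutions, and all of them have $\ell_\infty$-norm at most $2H$.*

*Proof.* Put $\lambda:=(1+\theta)/(1-\theta)\le1+3\theta$, so that $\lambda^{\ell+2}\le1.1$. The origin is feasible. At every feasible point,
$$z_i\le\lambda^\ell H,\qquad u_v\le\lambda(z_\ell+1),\qquad a_v,\ f_{vv'}\le\lambda(u_v+1).$$
So all variables other than $t$ are at most $2H$. Since $t$ has a negative objective coefficient, there is an optimal solution. Fix one.

Each $z_i$ has a positive objective coefficient and a positive entry in only one row. That row must be tight, so $z_\ell\ge\lambda^{-\ell}H\ge0.9H$.

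For the same reason, one of the two rows (4.4) is tight for each edge. Hence
$$f_{vv'}\ge\lambda^{-1}\min\{u_v,u_{v'}\}\ge\min\{u_v,u_{v'}\}-4\theta H .$$
Also $\|u\|_\infty\le z_\ell+1+6\theta H$.

By (4.1), the left side of (4.5), without its $t$ term, is at most $q+10q\theta H-z_\ell/2$. Perturbing its coefficients adds at most $4q\theta H$. The total is at most
$$H/8+0.14H-0.45H<0 .$$
So the perturbed row holds with $t=0$, and optimality forces $t=0$. □

**Lemma 4.5.** *Suppose there is an independent set $S$ of size $r$. Let $\delta>0$ satisfy $\delta\ge16q\beta/H$. Multiplying certain unit entries of $A$ by $1+\delta$ gives an instance in which every optimal solution has $t\ge KH/4$.*

*Proof.* For $v\notin S$, change the second row of (4.3) to $(1+\delta)u_v-a_v\le\beta$. Adding the third row gives $u_v\le2\beta/\delta\le H/(8q)$. Every edge has an end outside $S$, so $f_{vv'}\le H/(8q)+1$ for all edges.

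At an optimal solution the rows (4.2) are tight, so $z_\ell=H$. For $v\in S$ we have $u_v=H+1$. Otherwise we could raise $u_v$ and $a_v$ by a small $\gamma>0$ and raise $t$ by $K\gamma$. This would preserve feasibility and gain $\gamma$.

Row (4.5) now gives
$$t/K\ge r(H+1)-(H/8+q)-(r-\tfrac12)H-1\ge H/4.\quad\square$$

*Proof of Theorem 4.1(b) and Theorem 4.2(a), (b).* Suppose an algorithm has weak exponent $E(N)$ with polynomial $p$. In the known zeros model, declare all zeros of $d$ known. Run the algorithm with $\bar d=d$ and $\bar\delta=2\delta$, where $\delta$ is as in Lemma 4.5. Put $C_0:=100\ell q^2K$. We will arrange that
$$\bar\delta\le(p(N)C_0)^{-E(N)}.\tag{4.6}$$

Suppose there is no independent set of size $r$. An absolute error of at most $\theta/K$ in a nonzero entry is a relative error of at most $\theta$. So Lemma 4.4, with $\tilde x=0$, gives $C(d,2H)\le C_0$ in either model. By (4.6), the algorithm replies with $\bar\epsilon\le2p(N)H$. Correctness for $d$ itself gives $\|\bar x\|_\infty\le2H+\bar\epsilon$. Hence
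$$\|\bar x\|_\infty+\bar\epsilon\le6p(N)H .$$

Suppose there is such a set. The instance of Lemma 4.5 is compatible with the input, in either model. Any reply must therefore have
$$\|\bar x\|_\infty+\bar\epsilon\ge KH/4 .$$
For large $q$ we have $K>24p(N)$, so the output distinguishes the two cases.

It remains to arrange (4.6) with an input of polynomial length.

For Theorem 4.1(b), take $\beta=1$. Then $b$ and $c$ have no zeros. Take $\ell=q^{\lceil2/\eta\rceil}$ and $\delta=16q/H$. Then
$$\log_2(1/\bar\delta)\ge\ell^2-\ell-\log_2(32q).$$
On the other hand, $N^\eta\ge q^2$, so
$$(N-N^\eta)\log_2(p(N)C_0)\le(\ell+4q-q^2)\big(\ell+O(\log q)\big)\le\ell^2-\big(q^2-4q-O(\log q)\big)\ell .$$
Thus (4.6) holds for large $q$.

For Theorem 4.2(a) and (b), take $\beta=0$ and $\ell=q^2$. Then $c$ has no zeros, and Lemma 4.5 allows every $\delta>0$. We may enlarge $p$ and $E$ to have nonnegative integer coefficients. Define $\bar\delta$ by equality in (4.6). Its bit-length is polynomial in $q$. □

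*Proof of Theorem 4.2(c).* Put $K:=2^q$. Maximize $\sum_v(u_v+a_v)$ over nonnegative variables subject to
$$u_v+a_v\le1,\qquad f_{vv'}-u_v\le1/K,\qquad f_{vv'}-u_{v'}\le1/K,$$
$$\sum_vu_v-\sum_{vv'\in\mathcal E}f_{vv'}-t/K\le r-\tfrac12,\qquad t/K-\sum_vu_v\le1/K .$$
Call this instance $d$, and declare all its zeros known. None of them lies in $b$.

Suppose there is no independent set of size $r$. Put $\theta:=1/(100q)$ and $\lambda:=(1+\theta)/(1-\theta)$, and let $|d'-d|\le\theta|d|$. Choose $(u,a)$ optimally subject only to the perturbed rows $u_v+a_v\le1$. Its entries are at most $\lambda$. Put $f_{vv'}:=\lambda^{-1}\min\{u_v,u_{v'}\}$ and $t:=0$.

By (4.1), the perturbed row containing $r-\frac12$ has left side at most $r-1+9\theta q$ and right side at least $r-\frac12-\theta q$. So it holds. The remaining rows have nonpositive left sides and positive right sides. The point is therefore optimal for $d'$, and its norm is at most 2. Hence $C(d,2)\le C_0:=100q^2K$.

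Suppose instead that $S$ is an independent set of size $r$. Every $(u,a)\ge0$ with $u+a\le e$ extends to a feasible point of $d$, by taking $f=0$ and $t=K\sum_vu_v$. So an arbitrarily small change in the nonzero entries of $c$ can force $u$ to be any prescribed 0–1 vector in all optimal solutions.

Forcing $u=0$ gives $t\le1$. Forcing $u$ to be the indicator vector of $S$ gives $f_{vv'}\le1/K$ for all edges, and so $t/K\ge\frac12-q/K\ge\frac14$. Any correct reply therefore has $2\bar\epsilon\ge K/4-1$, however small $\bar\delta$ is.

Run the algorithm with $\bar d=d$ and equality in (4.6). In the first case it replies with $\bar\epsilon\le2p(N)$. For large $q$, this distinguishes the two cases. □

## 5. The Remaining Factor

We finish by showing that the denominator in (1.2) has essentially the right order.

**Proposition 5.1.** *Fix $0<\eta<1$. If a correct polynomial-time algorithm decides consistency for all weights whenever $\bar\delta\le s/N^{1-\eta}$, then $\mathrm P=\mathrm{NP}$.*

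*Proof.* Take a formula in conjunctive normal form with $q\ge4$ variables and at most three literals in each clause. Put $M:=q^{\lceil2/\eta\rceil}$. Represent the literals by $x_v$ and $1-x_v$. Define $X$ by $0\le x_v\le1$, by the condition that the literals of each clause sum to at least 1, and by
$$z_{vj}=x_v-\frac14-\frac j{2M}\qquad(0\le j\le M).$$
The uncertain equations are $0\cdot z_{vj}=1$. The displayed zero coefficients have weight 1, and all other weights are zero. Some instance within distance $\delta$ is consistent exactly when $X$ has a point with $|z_{vj}|\ge1/\delta$ for all $v$ and $j$.

A satisfying assignment gives such a point for $\delta=4$. Conversely, such a point with $\delta<4M$ has no $x_v$ in $[\frac14,\frac34]$. Each clause has a literal of value at least $\frac13$, and hence above $\frac34$, so rounding satisfies the formula.

Thus for an unsatisfiable formula the statement "inconsistent" has radius $s\ge4M$. We have $N\le3qM$, so $N^{1-\eta}\le3M/q$ and $s/N^{1-\eta}\ge4q/3>5$. On input $\bar d=d$ and $\bar\delta=5$, the algorithm replies "inconsistent" exactly when the formula is unsatisfiable. □
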